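\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage[left=30mm, top=20mm, right=25mm, bottom=25mm, nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\Id}{Id}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\pp}{\mathscr{P}_2}
\newcommand{\LL}{\mathscr{L}_2}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\rd}{{\rr^d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\hm}{{\hat{m}}}
\newcommand{\hk}{{\hat{k}}}
\newcommand{\ball}{\mathsf{B}}

\title{A short proof of stabilization for the non-local continuity equation with a control-Lyapunov pair}
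\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Consider the controlled non-local continuity equation
\[
\partial_t m_t + \div \big(f(x,m_t,u)\, m_t\big) = 0,
\]
where $f$ is Lipschitz in $(x,m)$ and continuous in $u$, and the control set is sequentially compact.
The state $m_t$ is the distribution of a population of particles.
The velocity of a particle depends on its position, on this distribution, and on a control common to all of them.
The stabilization problem asks for a feedback $u=k(m)$ that drives every initial distribution to a prescribed measure $\hm$.

Already in finite dimensions, a controllable system may have no continuous stabilizing feedback~\cite{Brockett}.
Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} constructed a discontinuous one, applied in the sample-and-hold sense.
They regularize a control-Lyapunov function by inf-convolution, apply the extremal shift rule of Krasovskii and Subbotin~\cite{KS}, and glue the resulting local feedbacks.
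Rifford~\cite{Rifford00,Rifford02} later worked with a single semiconcave Lyapunov function.
For the non-local continuity equation, Lyapunov stability is studied in~\cite{AV24} and proximal aiming in optimal control in~\cite{AV25}.

Volkov~\cite{Volkov} carried the method of~\cite{CLSS} over to the Wasserstein space.
The main result there, \cite[Theorem~6.4]{Volkov}, is that a control-Lyapunov pair $(\phi,\psi)$ yields an s-stabilizing feedback.
We give a shorter, self-contained proof of this result (Theorem~\ref{thm:global}).
It rests on three changes.
\begin{enumerate}
\item \emph{The inf-convolution has a logarithmic kernel.}
The error made in transferring the Lyapunov inequality from a pseudo-minimizer to the current state is then small, whatever the distance between them.
We need no modulus of continuity and no estimate of the gap between $\phi$ and its regularization.
\item \emph{One control serves a whole minimizing sequence.}
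This gives a decrease estimate with no additive error, so nothing accumulates over the sampling steps.
\item \emph{All scales are recorded in one discontinuous function $V$.}
A single inequality for $V$ replaces the separate arguments for invariance, entrance time, trapping and gluing.
\end{enumerate}

The proof also gives a little more.
It needs no lower bound on the sampling steps.
Uniform continuity of $\phi$ on bounded sets can be weakened to lower semicontinuity, provided that $\phi$ is bounded on bounded sets and continuous at~$\hm$.
Our feedback is an extremal shift rule, but it is not identical to the one in~\cite{Volkov}; Remark~\ref{rmk:compare} compares the two.

The overall scheme is that of~\cite{CLSS}.
The use of Ekeland's principle and the computation behind Lemma~\ref{lmm:subgrad} are adapted from~\cite{Volkov}.
The other ingredients have precedents in different settings.
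Subbotin~\cite{Subbotin} builds feedbacks from inf-convolutions with non-quadratic kernels, and Crippa and De~Lellis~\cite{CDL} measure the separation of trajectories on a logarithmic scale.
Ordering overlapping domains by priority is the principle of patchy feedbacks~\cite{AB}.
Lemma~\ref{lmm:lower} is the standard argument for error bounds; see~\cite{AC}.
For the effect of inexact minimization in finite dimensions, see~\cite{OBS}.

Section~\ref{sec:term} fixes the setting.
Section~\ref{sec:inf} treats inf-convolution with a concave kernel, and Section~\ref{sec:sub} links it to proximal subgradients and control-Lyapunov pairs.
In Section~\ref{sec:local} we build the feedback at one level of the Lyapunov function.
Section~\ref{sec:global} combines the levels and proves the theorem.

\section{Preliminaries} \label{sec:term}

\subsection{General notions}

Our notation is as follows.
\begin{itemize}
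\item $\rr_+ \triangleq [0,+\infty)$. Row and column vectors are identified.
\item $\pp(\rd)$ is the set of Borel probability measures on $\rd$ with finite second moment, and $\delta_0$ is the Dirac measure at the origin.
\item $g\sharp m$ is the image of a measure $m$ under a map $g$.
\item $\LL(m)$ is the Hilbert space of maps $\rd\to\rd$ that are square integrable with respect to $m$. Its norm is $\|\cdot\|_m$.
\item $W_2^2(m,\mu)$ is the minimum of $\int\|x-y\|^2\,\pi(dxdy)$ over all measures $\pi$ with marginals $m$ and $\mu$. The minimizers are called optimal plans and form the set $\Pi_o(m,\mu)$.
\item The target $\hm\in\pp(\rd)$ is fixed. We write
\[
|m| \triangleq W_2(m,\hm), \qquad \ball_R \triangleq \{m\in\pp(\rd) : |m|\le R\}.
\]
\end{itemize}
Optimal plans exist, and $(\pp(\rd),W_2)$ is a complete geodesic metric space~\cite[Chapter~7]{AGS}.

\subsection{Non-local continuity equation}

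We study the problem
\begin{equation}\label{eq:sys}
\partial_t m_t + \div \big(f(x,m_t,u)\, m_t\big) = 0, \qquad m_0=m_*,
\end{equation}
with $f:\rd\times\pp(\rd)\times U\to\rd$, under the standing assumption of~\cite{Volkov}.

\begin{ass}\label{ass:lip}
The space $U$ is sequentially compact, $f$ is continuous in $u$, and for some $C_0>0$ and all values of the arguments
\[
\|f(x,m,u)-f(y,\mu,u)\| \le C_0\big(\|x-y\|+W_2(m,\mu)\big).
\]
\end{ass}

The number $C_1\triangleq\sup_u\|f(0,\delta_0,u)\|$ is then finite, and
\begin{equation}\label{eq:growth}
\|f(x,m,u)\|\le C_1+C_0\big(\|x\|+W_2(m,\delta_0)\big).
\end{equation}
By dominated convergence,
\begin{equation}\label{eq:cont}
u_j\to u \quad\text{implies}\quad f(\cdot,m,u_j)\to f(\cdot,m,u) \ \text{ in } \LL(m).
\end{equation}

A solution of~\eqref{eq:sys} is a continuous curve in $\pp(\rd)$ that satisfies the equation in the sense of distributions.
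We recall its usual description for a constant control $u$ and an initial measure $m$.
The map $F(X)\triangleq f(X(\cdot),X\sharp m,u)$ is $2C_0$-Lipschitz on $\LL(m)$, because $W_2(X\sharp m,Y\sharp m)\le\|X-Y\|_m$.
Hence the problem
\[
\dot X_t=F(X_t),\qquad X_0=\Id,
\]
has a unique global solution.
By the chain rule, $S_t^u m\triangleq X_t\sharp m$ solves~\eqref{eq:sys}.
It is the only solution, since any solution $m_t$ is the image of $m$ under the flow of the Lipschitz field $f(\cdot,m_t,u)$ \cite[Proposition~8.1.8]{AGS}, and this flow solves the same problem in $\LL(m)$.

\begin{dfn}
A \textit{feedback} is any map $k:\pp(\rd)\to U$.
A \textit{partition} $\theta$ is a sequence $0=t_0<t_1<\dots$ tending to infinity; its \textit{steps} are the numbers $t_{i+1}-t_i$.
The \textit{$\theta$-trajectory} of $k$ from $m_*$ is given by $m_0=m_*$ and
\[
m_t=S_{t-t_i}^{k(m_{t_i})}m_{t_i},\qquad t\in[t_i,t_{i+1}].
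\]
\end{dfn}

\begin{prp}\label{prp:flow}
For each $R>0$ there is $C(R)>0$ such that, for $m\in\ball_R$, $u\in U$ and $t\in[0,1]$,
\[
\|X_t-\Id\|_m\le C(R)\,t,\qquad \|X_t-\Id-tf(\cdot,m,u)\|_m\le C(R)\,t^2.
\]
In particular, $W_2(S_t^um,m)\le C(R)\,t$.
\end{prp}

\begin{proof}
By~\eqref{eq:growth}, $\|F(\Id)\|_m\le B$, with $B$ independent of $m\in\ball_R$ and $u$.
Gronwall's inequality gives $\|X_t-\Id\|_m\le Be^{2C_0}t$.
The second norm is at most $\int_0^t\|F(X_s)-F(\Id)\|_m\,ds\le C_0Be^{2C_0}t^2$.
\end{proof}

\section{Inf-convolution} \label{sec:inf}

Let $\phi:\pp(\rd)\to\rr_+$ be lower semicontinuous.

\begin{dfn}
A \textit{kernel} is a concave function $K\in C^1(\rr_+)$ with $K(0)=0$ and $K'>0$.
The \textit{inf-convolution} of $\phi$ with $K$ is
\[
\phi_K(m)\triangleq\inf_{\mu\in\pp(\rd)}J_m(\mu),\qquad\text{where}\quad
J_m(\mu)\triangleq\phi(\mu)+K\big(W_2^2(m,\mu)\big).
\]
\end{dfn}

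The choice $\mu=m$ shows that $0\le\phi_K\le\phi$.
The infimum need not be attained, so we use Ekeland's principle~\cite[Theorem~1.1]{Ekeland} in the following form.

\begin{prp}[Ekeland]\label{prp:ekeland}
Let $J:\pp(\rd)\to\rr_+$ be lower semicontinuous.
For every $\nu_0$ there is $\mu$ such that $J(\mu)\le J(\nu_0)$, $W_2(\mu,\nu_0)\le J(\nu_0)$, and
\begin{equation}\label{eq:ekeland}
J(\mu)\le J(\nu)+W_2(\mu,\nu)\quad\text{for all }\nu\in\pp(\rd).
\end{equation}
\end{prp}

A measure $\mu$ satisfying~\eqref{eq:ekeland} is a \textit{pseudo-minimizer} of $J$.
By the proposition, $J_m$ has a minimizing sequence of pseudo-minimizers.

The next inequality will be used twice, once for each argument of $W_2$.

\begin{lmm}\label{lmm:tangent}
Let $\xi,\eta,h$ be square integrable random vectors on one probability space.
Suppose that the law of $(\xi,\eta)$ is in $\Pi_o(m,\mu)$, and let $m'$ be the law of $\xi+h$.
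Then, with $\sigma\triangleq K'\big(W_2^2(m,\mu)\big)$,
\[
K\big(W_2^2(m',\mu)\big)\le K\big(W_2^2(m,\mu)\big)+2\sigma\,\ee\big[(\xi-\eta)\cdot h\big]+\sigma\,\ee\|h\|^2 .
\]
\end{lmm}

\begin{proof}
We have
\[
W_2^2(m',\mu)\le\ee\|\xi+h-\eta\|^2=W_2^2(m,\mu)+2\,\ee\big[(\xi-\eta)\cdot h\big]+\ee\|h\|^2 ,
\]
and $K$ is increasing and lies below its tangent at $W_2^2(m,\mu)$.
\end{proof}

\section{Proximal subgradient} \label{sec:sub}

\begin{dfn}[{\cite[Definition~4.1]{Volkov}}]
Let $\varepsilon>0$.
A measure $\alpha\in\pp(\rd\times\rd)$ with first marginal $\mu$ is a \textit{proximal $\varepsilon$-subgradient} of $\phi$ at $\mu$, written $\alpha\in\partial_P^\varepsilon\phi(\mu)$, if for some $\sigma>0$ the inequality
\begin{equation}\label{eq:subgrad}
\phi(\nu)\ge\phi(\mu)+\int\big(p\cdot(z-y)-\sigma\|z-y\|^2\big)\,\beta(dydzdp)-\varepsilon W_2(\mu,\nu)
\end{equation}
holds for all $\nu$ in a neighborhood of $\mu$ and all $\beta\in\pp\big((\rd)^3\big)$ under which $(y,p)$ has law $\alpha$ and $z$ has law $\nu$.
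\end{dfn}

\begin{lmm}\label{lmm:subgrad}
Let $\mu$ be a pseudo-minimizer of $J_m$, let $\pi\in\Pi_o(m,\mu)$, and put $\sigma\triangleq K'\big(W_2^2(m,\mu)\big)$.
Then the image $\alpha$ of $\pi$ under $(x,y)\mapsto\big(y,2\sigma(x-y)\big)$ belongs to $\partial_P^1\phi(\mu)$.
\end{lmm}

\begin{proof}
Take any $\nu$ and any $\beta$ as in the definition, and put $x\triangleq y+p/(2\sigma)$.
Under $\beta$ the pair $(x,y)$ has law $\pi$.
Apply Lemma~\ref{lmm:tangent} with $m$ and $\mu$ interchanged, $\xi=y$, $\eta=x$ and $h=z-y$:
\[
K\big(W_2^2(\nu,m)\big)\le K\big(W_2^2(\mu,m)\big)-\int\big(p\cdot(z-y)-\sigma\|z-y\|^2\big)\,d\beta .
\]
Inserting this into~\eqref{eq:ekeland} for $J=J_m$ gives~\eqref{eq:subgrad} with $\varepsilon=1$.
\end{proof}

\begin{dfn}[{\cite[Definition~4.4]{Volkov}}]\label{dfn:clp}
Continuous functions $\phi:\pp(\rd)\to\rr_+$ and $\psi:\pp(\rd)\times(0,+\infty)\to\rr_+$ form a \textit{control-Lyapunov pair (CLP)} at $\hm$ if:
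\begin{enumerate}
\item $\phi$ vanishes exactly at $\hm$, is uniformly continuous on bounded sets, and has bounded sublevel sets;
\item $\psi$ is increasing in $\varepsilon$, and each $\psi(\cdot,\varepsilon)$ has a positive infimum on every annulus $\{r\le|\mu|\le R\}$, $0<r<R$;
\item for some $\varepsilon_0>0$ and all $\varepsilon\in(0,\varepsilon_0)$, $\mu\ne\hm$ and $\alpha\in\partial_P^\varepsilon\phi(\mu)$,
\[
\min_{u\in U}\int p\cdot f(y,\mu,u)\,\alpha(dydp)\le-\psi(\mu,\varepsilon).
\]
\end{enumerate}
\end{dfn}

In~\cite{Volkov} the point $\hm$ is not excluded from the last condition.
Excluding it only weakens the hypothesis.
A strict decrease at $\hm$ is in fact impossible, since $\hm\otimes\delta_0$ is a subgradient there.

Given a CLP, fix one $\varepsilon\in(0,\varepsilon_0)$ and replace $\phi$ by $\phi/\varepsilon$ and $\psi$ by $\psi(\cdot,\varepsilon)/\varepsilon$.
The new functions have the following properties.
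\begin{enumerate}
\item[(L1)] $\phi:\pp(\rd)\to\rr_+$ is lower semicontinuous and bounded on every $\ball_R$, and $\phi(m)\to\phi(\hm)=0$ as $m\to\hm$.
\item[(L2)] $\psi$ has a positive infimum on every annulus. For all $\mu\ne\hm$ and $\alpha\in\partial_P^1\phi(\mu)$ there is $u\in U$ with
$\int p\cdot f(y,\mu,u)\,\alpha(dydp)\le-\psi(\mu)$.
\end{enumerate}
Indeed, the substitution $p\mapsto\varepsilon p$ turns $1$-subgradients of the new $\phi$ into $\varepsilon$-subgradients of the old one, which gives (L2).
In (L1) only boundedness needs a proof.
Choose $N$ so that $\phi$ changes by at most $1$ between points of $\ball_R$ at distance at most $R/N$.
Cutting a geodesic from $\hm$ to $m\in\ball_R$ into $N$ equal parts gives $\phi(m)\le N$.

The proof of the theorem uses only (L1) and (L2), which we assume from now on.

\begin{lmm}\label{lmm:lower}
For every $m\in\pp(\rd)$ we have $|m|\le\phi(m)$.
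\end{lmm}

\begin{proof}
Proposition~\ref{prp:ekeland} gives a pseudo-minimizer $\mu$ of $\phi$ with $W_2(\mu,m)\le\phi(m)$.
By~\eqref{eq:ekeland}, $\mu\otimes\delta_0\in\partial_P^1\phi(\mu)$.
If $\mu\ne\hm$, then (L2) gives $0\le-\psi(\mu)<0$.
Hence $\mu=\hm$.
\end{proof}

\section{Local feedback at a fixed level} \label{sec:local}

Fix a level $a>0$ and choose, in this order,
\begin{itemize}
\item $\rho\in(0,a]$ such that $\phi\le a/2$ on $\ball_{2\rho}$;
\item $c>0$ such that $\psi(\mu)\ge4c$ whenever $\rho\le|\mu|\le2a$;
\item the kernel $K(s)\triangleq\dfrac{c}{4C_0}\ln(1+\lambda s)$, with $\lambda$ so large that $K(\rho^2)\ge2a$.
\end{itemize}
The purpose of the logarithm is that, however large $\lambda$ is,
\begin{equation}\label{eq:log}
4C_0\,sK'(s)\le c\qquad\text{for all } s\ge0.
\end{equation}

By Lemma~\ref{lmm:lower} and the choice of $\lambda$,
\begin{equation}\label{eq:near}
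J_m(\mu)<2a\quad\text{implies}\quad |\mu|\le J_m(\mu)<2a\ \text{ and }\ W_2(m,\mu)<\rho.
\end{equation}
For such $\mu$ we get $|m|\le a+J_m(\mu)$.
Taking the infimum, we see that
\begin{equation}\label{eq:dist}
\phi_K(m)\le a\quad\text{implies}\quad |m|\le a+\phi_K(m)\le 2a.
\end{equation}

An \textit{extremal control} for a plan $\pi\in\Pi_o(m,\mu)$ is a minimizer over $U$ of
\[
u\mapsto\int(x-y)\cdot f(x,m,u)\,\pi(dxdy).
\]
One exists by~\eqref{eq:cont} and the sequential compactness of $U$.

\begin{lmm}\label{lmm:shift}
Let $\phi(m)>a/2$, and let $\mu$ be a pseudo-minimizer of $J_m$ with $J_m(\mu)<2a$.
Put $w\triangleq W_2(m,\mu)$ and $\sigma\triangleq K'(w^2)$.
If $u$ is an extremal control for $\pi\in\Pi_o(m,\mu)$, then
\[
2\sigma\int(x-y)\cdot f(x,m,u)\,d\pi\le-3c.
\]
\end{lmm}

\begin{proof}
The choice of $\rho$ gives $|m|>2\rho$, so $\rho<|\mu|<2a$ by~\eqref{eq:near}.
By Lemma~\ref{lmm:subgrad} and (L2), some $u'\in U$ satisfies
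\[
2\sigma\int(x-y)\cdot f(y,\mu,u')\,d\pi\le-\psi(\mu)\le-4c.
\]
Replacing $f(y,\mu,u')$ by $f(x,m,u')$ increases the left-hand side by at most
\[
2\sigma C_0\int\|x-y\|\big(\|x-y\|+w\big)\,d\pi\le4C_0\,\sigma w^2\le c,
\]
where the last step is~\eqref{eq:log}.
The extremal control does at least as well as $u'$.
\end{proof}

\begin{thm}\label{thm:local}
There is $\tau>0$ with the following property.
For every $m$ with $\phi_K(m)\le a$ and $\phi(m)>a/2$, one can choose $u\in U$ such that
\[
\phi_K(S_t^um)\le\phi_K(m)-ct\qquad\text{for all } t\in[0,\tau].
\]
\end{thm}

\begin{proof}
Put $L\triangleq K'(0)$ and $C\triangleq C(2a)$, and choose $\tau\in(0,1]$ with $L(2\rho C+C^2)\,\tau\le c$.

Take pseudo-minimizers $\mu_j$ of $J_m$ with $J_m(\mu_j)<2a$ and $J_m(\mu_j)\to\phi_K(m)$.
Let $u_j$ be an extremal control for some $\pi_j\in\Pi_o(m,\mu_j)$, and put
\[
v_j\triangleq f(\cdot,m,u_j),\qquad \sigma_j\triangleq K'\big(W_2^2(m,\mu_j)\big)\le L.
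\]
By the sequential compactness of $U$ and~\eqref{eq:cont}, a subsequence of $(v_j)$ converges in $\LL(m)$.
Keeping only a tail of this subsequence and renumbering, we may assume that
\[
2L\rho\,\|v_1-v_j\|_m\le c\qquad\text{for all } j.
\]

We claim that $u\triangleq u_1$ works.
Let $t\in[0,\tau]$ and $h\triangleq X_t-\Id$, so that $S_t^um=(\Id+h)\sharp m$.
Since $m\in\ball_{2a}$ by~\eqref{eq:dist}, Proposition~\ref{prp:flow} gives
\[
\|h\|_m\le Ct,\qquad \|h-tv_j\|_m\le Ct^2+t\,\|v_1-v_j\|_m .
\]
Use $\mu_j$ as a competitor in the infimum defining $\phi_K(S_t^um)$:
\begin{align*}
\phi_K(S_t^um)
&\le J_m(\mu_j)+2\sigma_j\int(x-y)\cdot h(x)\,d\pi_j+\sigma_j\|h\|_m^2\\
&\le J_m(\mu_j)-3ct+2L\rho\,\|h-tv_j\|_m+L\|h\|_m^2\\
&\le J_m(\mu_j)-2ct+L(2\rho C+C^2)\,t^2\\
&\le J_m(\mu_j)-ct.
\end{align*}
The first line is Lemma~\ref{lmm:tangent}.
In the second we write $h=tv_j+(h-tv_j)$, apply Lemma~\ref{lmm:shift} to the first summand, and apply the Cauchy--Schwarz inequality and~\eqref{eq:near} to the other.
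It remains to let $j\to\infty$.
\end{proof}

\section{Global stabilization at the target} \label{sec:global}

\begin{dfn}\label{dfn:stab}
A feedback is \textit{s-stabilizing} at $\hm$ if there are positive numbers $M(R)$, $\delta(r,R)$ and $T(r,R)$, defined for $0<r<R$, such that $M(R)\to0$ as $R\downarrow0$ and the following holds.
For every partition $\theta$ with steps at most $\delta(r,R)$, every $\theta$-trajectory starting in $\ball_R$ satisfies
\[
|m_t|\le M(R)\ \text{ for } t\ge0,\qquad |m_t|\le r\ \text{ for } t\ge T(r,R).
\]
\end{dfn}

This implies~\cite[Definition~6.1]{Volkov}, which asks the same only of partitions whose steps are also bounded away from zero.

For $n\in\mathbb{Z}$, let $\phi_n$, $c_n$ and $\tau_n$ be the function $\phi_K$ and the numbers $c$ and $\tau$ of Section~\ref{sec:local} at the level $a=2^n$.
Put
\[
G_n\triangleq\{m:\phi_n(m)\le2^n\},\qquad
V(m)\triangleq\inf\big\{2^n+\phi_n(m)\ :\ n\in\mathbb{Z},\ m\in G_n\big\}.
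\]
Every $\phi_n$ vanishes at $\hm$, so $V(\hm)=0$.

\begin{lmm}\label{lmm:V}
For $m\ne\hm$ there is a smallest integer $n=n(m)$ with $m\in G_n$.
It satisfies $\phi(m)>2^{n-1}$ and $V(m)=2^n+\phi_n(m)\in[2^n,2^{n+1}]$.
Moreover,
\begin{equation}\label{eq:sandwich}
|m|\le V(m)\le3\phi(m)\qquad\text{for all } m\in\pp(\rd).
\end{equation}
\end{lmm}

\begin{proof}
Since $\phi_n\le\phi$, we have $m\in G_n$ for large $n$.
By~\eqref{eq:dist}, $m\in G_n$ forces $2^{n+1}\ge|m|>0$.
So the smallest index $n$ exists, and $\phi(m)\ge\phi_{n-1}(m)>2^{n-1}$.
This index contributes at most $2^{n+1}$ to the infimum defining $V(m)$, while every larger index contributes at least $2^{n+1}$.
Hence $V(m)=2^n+\phi_n(m)\le3\phi(m)$, and $|m|\le V(m)$ by~\eqref{eq:dist}.
At $\hm$ all terms of~\eqref{eq:sandwich} vanish.
\end{proof}

Thus Theorem~\ref{thm:local} applies to each $m\ne\hm$ at the level $a=2^{n(m)}$.
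Let $\hk(m)$ be the control it provides, and let $\hk(\hm)$ be arbitrary.
For $n=n(m)$ and $t\le\tau_n$, the measure $S_t^{\hk(m)}m$ is still in $G_n$, so $n$ is an admissible index in the definition of $V$ at this measure.
Therefore
\begin{equation}\label{eq:decrease}
V\big(S_t^{\hk(m)}m\big)\le V(m)-c_{n(m)}\,t\qquad\text{for } m\ne\hm,\quad 0\le t\le\tau_{n(m)}.
\end{equation}

\begin{thm}\label{thm:global}
Let Assumption~\ref{ass:lip} hold.
Suppose that equation~\eqref{eq:sys} has a CLP at $\hm$ or, more generally, a pair $(\phi,\psi)$ satisfying \textup{(L1)} and \textup{(L2)}.
Then the feedback $\hk$ is s-stabilizing at $\hm$.
\end{thm}

\begin{proof}
Put $M=M(R)\triangleq R+3\sup_{\ball_R}\phi$.
By (L1), it is finite and tends to zero as $R\downarrow0$.

Given $0<r<R$, choose $q>0$ such that $3\phi\le r$ on $\ball_{2q}$.
Only finitely many $n$ satisfy $q/2\le2^n\le M$.
Choose $\gamma>0$ and $\delta\in(0,1]$ such that $\gamma\le c_n$ and $\delta\le\tau_n$ for all these $n$, and $C(q)\,\delta\le q$.

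Let $m_t$ be a $\theta$-trajectory of $\hk$ that starts in $\ball_R$, where $\theta$ has steps at most $\delta$.
We show that
\begin{equation}\label{eq:final}
V(m_t)\le\max\{M-\gamma t,\ r\}\qquad\text{for all } t\ge0.
\end{equation}
For $t=0$ this follows from~\eqref{eq:sandwich}.
Suppose that it holds at $t_i$, so that $V(m_{t_i})\le M$, and let $t\in[t_i,t_{i+1}]$.

\textbf{Case 1:} $V(m_{t_i})\ge q$.
By Lemma~\ref{lmm:V}, $q/2\le2^{n(m_{t_i})}\le M$.
Hence~\eqref{eq:decrease} gives $V(m_t)\le V(m_{t_i})-\gamma(t-t_i)$.

\textbf{Case 2:} $V(m_{t_i})<q$.
Then $m_{t_i}\in\ball_q$ by~\eqref{eq:sandwich}, and $m_t\in\ball_{2q}$ by Proposition~\ref{prp:flow}.
Hence $V(m_t)\le3\phi(m_t)\le r$.

In both cases~\eqref{eq:final} holds on $[t_i,t_{i+1}]$, and by induction it holds for all $t$.
Since $|m_t|\le V(m_t)$, Definition~\ref{dfn:stab} is satisfied with $\delta(r,R)=\delta$ and $T(r,R)=M/\gamma$.
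\end{proof}

\begin{rmk}\label{rmk:compare}
For a CLP, the proof also works with the quadratic kernel $K(s)=s/(2\varkappa^2)$ of~\cite{Volkov}, where $\varkappa$ is small depending on the level $a$.
Indeed, \eqref{eq:log} was used only to obtain $4C_0\sigma w^2\le c$ in Lemma~\ref{lmm:shift}.
The pseudo-minimizers in Theorem~\ref{thm:local} can be taken with $J_m(\mu)\le J_m(m)=\phi(m)$, and then
\[
\sigma w^2=K(w^2)\le\phi(m)-\phi(\mu),\qquad w^2<4a\varkappa^2,\qquad m,\mu\in\ball_{2a}.
\]
For small $\varkappa$, the required bound follows from the uniform continuity of $\phi$ on $\ball_{2a}$.

With this kernel, $\hk$ has the same form as in~\cite{Volkov}: it is the extremal shift towards a pseudo-minimizer, and $\varkappa$ is switched along a sequence of sublevel sets.
The remaining differences are the choice of the levels and of the pseudo-minimizer.
In~\cite[Theorem~5.5]{Volkov}, the tolerance in Ekeland's principle is fixed after a lower bound for the steps, although s-stabilization requires one feedback for all such bounds.
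The selection made in Theorem~\ref{thm:local} removes this dependence.
We make no claim about arbitrary selections.
\end{rmk}

\end{document}
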